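\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\alg}{\textsc{Collaborative-Recycle}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{The Exact Cost of Cold Start in the Latent Source Model\\ for Online Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the latent source model of Bresler, Chen and Shah, $n$ users of $k$ unknown types receive one new item per time step and return noisy binary ratings. Each type finds at least a fraction $\mu$ of the $m$ items likable, and each rating has bias at least $\Delta$. Their guarantee requires the types to be well separated, and its learning time grows at least as $\Delta^{-4}$. We remove the separation assumption and determine the optimal cost of learning, including its leading constant. With many types, enough users and a horizon $T=o(m)$, the minimax number of unlikable recommendations per user is
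\[
(1+o(1))\,(1-\mu)\min\{T,\ \log k/I(\mu)\},
\]
where $I(\mu)$ is the mutual information between an item's likability and its rating. For arbitrary parameters with $T\le\mu m/2$, our algorithm makes $O\big((\log 2k+\frac{kT}{n}\log\frac2\mu)/(\mu\Delta^2)\big)$ unlikable recommendations per user. For noisy ratings and large $k$, this is optimal except possibly for the factor $\log\frac2\mu$. The algorithm does not know $k$, and its guarantee holds for each type regardless of the preferences of all other users. Its running time is exponential in general, but can be made polynomial for fixed $\mu$, $\Delta$ and target accuracy.
\end{abstract}

\section{Introduction}

A recommendation system learns about a new user by making recommendations, some of which will be bad. How many bad recommendations are unavoidable? Bresler, Chen and Shah~\cite{bcs} gave a model in which this question is precise. There are $n$ users, $m$ items and $k$ user types, ratings are noisy, and no user may be offered the same item twice. They showed that, with $n=\Omega(km\log\frac1\delta+(4/\delta)^{1/\alpha})$ users, a cosine-similarity method gives the average user at most $T_{\rm learn}+\delta T$ unlikable items in $T$ steps, where
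\begin{equation}\label{eq:bcs}
T_{\rm learn}=\Theta\bigg(\Big(\frac{\log\frac{km}{\Delta\delta}}{\Delta^4(1-\gamma)^2}\Big)^{1/(1-\alpha)}+\Big(\frac4\delta\Big)^{1/\alpha}\bigg).
\end{equation}
Here $\Delta$ is the bias of a rating, $1-\gamma$ measures the separation between types, and $\alpha\in(0,4/7]$ is a tuning parameter. Later work reduced the number of users and sharpened the logarithmic factors, assuming that the types are separated~\cite{hr,hps} or drawn at random~\cite{bk,kb}. For arbitrary noiseless types, a per-user bound linear in $k$ is known~\cite{orca}.

We treat arbitrary types with noisy ratings and make two contributions. The first is an algorithm whose cost per user is logarithmic in $k$ and proportional to $1/(\mu\Delta^2)$, where $\mu$ is the fraction of likable items. It never clusters the users. Each user holds one unit of probability mass on the items. A shared predictor removes mass from items that look unlikable, and the removed mass is spread evenly over the items again. This rule charges every bad recommendation to information gained by the predictor, even though all users are served simultaneously and items cannot be repeated. The second contribution is a set of lower bounds, which show that the resulting exchange rate between mistakes and information is exactly the best possible.

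\medskip\noindent\textbf{Outline.} Section~\ref{sec:model} sets up the problem. Section~\ref{sec:alg} gives the algorithm and its guarantee, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:opt} establishes optimality. Section~\ref{sec:disc} covers earlier work and what remains open. Longer proofs are in the appendix.

\section{The Model and the Minimax Learning Problem}\label{sec:model}

At each time $t=1,2,\dots$, the system picks for every user $u\in[n]$ an item $\pi_{ut}\in[m]$ that $u$ has not yet consumed. It then sees the $n$ ratings. User $u$ rates item $i$ as $+1$ with probability $p_{ui}$ and as $-1$ otherwise, independently over pairs $(u,i)$. The \emph{likable set} of $u$ is $L_u=\{i:p_{ui}>1/2\}$. The \emph{regret} of a set $U$ of users is
\[
R_U(T)=\frac1{|U|}\sum_{u\in U}\sum_{t=1}^T\P(\pi_{ut}\notin L_u),\qquad R(T)=R_{[n]}(T).
\]
In the notation of~\cite{bcs}, $R(T)=T-r_+^{(T)}/n$.

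In the \emph{latent source model} there are $k$ unknown vectors in $[0,1]^m$, and each user's vector $p_u$ is an independent uniform choice among them. Every type has at least $\mu m$ likable items, where $\mu\in(0,1)$ and $\mu m$ is an integer. The result~\eqref{eq:bcs} holds for $T\le\mu m$ under two conditions:
\begin{itemize}
\item[\textbf{A1}] $|p_{ui}-1/2|\ge\Delta$ for all $u$ and $i$, where $\Delta\in(0,1/2]$.
\item[\textbf{A2}] $\frac1m\langle 2p_u-\mathbf 1,2p_v-\mathbf 1\rangle\le4\gamma\Delta^2$ whenever $u,v$ have different types, where $\gamma\in[0,1)$.
\end{itemize}
We keep \textbf{A1} and drop \textbf{A2}. The \emph{minimax regret} $R^*(T)$ is the infimum over algorithms of the supremum of $R(T)$ over all choices of the $k$ vectors that satisfy \textbf{A1} and have at least $\mu m$ likable items each. Algorithms in this definition may know $n,m,k,\mu,\Delta$ and $T$.

Our upper bounds need less than this model. Call $U\subseteq[n]$ a \emph{taste group} if its members satisfy \textbf{A1} and share one likable set of size at least $\mu m$. Their probabilities $p_{ui}$ may differ, and the vectors of users outside $U$ are unrestricted.

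All logarithms are natural, and $c,C$ denote positive absolute constants. For $q\in[0,1]$, let $P_q$ be the law on $\{\pm1\}$ with $P_q(+1)=\frac12+\Delta(2q-1)$, so that $P_q=qP_1+(1-q)P_0$. Put $D_z(q)=\KL(P_z\|P_q)$ for $z\in\{0,1\}$, and
\[
I(\theta)=\theta D_1(\theta)+(1-\theta)D_0(\theta)=h\big(\tfrac12+\Delta(2\theta-1)\big)-h\big(\tfrac12+\Delta\big),
\]
where $h$ is the binary entropy. This is the mutual information between a Bernoulli$(\theta)$ bit $z$ and a rating drawn from $P_z$. Expanding the logarithms gives
\begin{equation}\label{eq:golden}
\theta D_1(q)+(1-\theta)D_0(q)=I(\theta)+\KL(P_\theta\|P_q)\ge I(\theta).
\end{equation}
Let $\kappa=\KL(P_1\|P_0)=\KL(P_0\|P_1)=2\Delta\log\frac{1+2\Delta}{1-2\Delta}$. Pinsker's inequality and~\eqref{eq:golden} with $q=0$ give
\begin{equation}\label{eq:Ibounds}
8\Delta^2\theta(1-\theta)\le I(\theta)\le\theta\kappa,\qquad\text{and}\qquad \kappa\le16\Delta^2\ \text{ if }\Delta\le\tfrac14 .
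\end{equation}
By the \emph{Chernoff bound} we mean $\P(X\le(1-\varepsilon)\E X)\le e^{-\varepsilon^2\E X/2}$ for a sum $X$ of $[0,1]$-valued terms that are independent or sampled without replacement~\cite{hoeffding}.

\section{A Recycling Algorithm and Its Performance Guarantee}\label{sec:alg}

\noindent\textbf{Algorithm.} \alg{} takes as input $\Delta$, a pool size $M\le m$ and a parameter $\theta\in(0,1)$. It draws a uniformly random \emph{pool} $S\subseteq[m]$ of $M$ items and recommends only from $S$.

The predictor is a weighted collection of specialists in the sense of~\cite{fssw}. A \emph{specialist} is a triple $(V,A,B)$ with $V\subseteq[n]$ and disjoint $A,B\subseteq S$. It \emph{says 1} (likable) on pairs in $V\times A$, \emph{says 0} on pairs in $V\times B$, and is silent elsewhere. Its initial weight is
\[
w_0(V,A,B)=\omega_n(V)\,\omega_M(A)\,\omega_M(B),\qquad \omega_r(X)=2^{-|X|-1}\binom r{|X|}^{-1}.
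\]
These weights sum to at most $1$. Let $W_z(u,i)$ be the current total weight of the specialists that say $z$ on $(u,i)$. A forecast $q\in(0,1)$ is turned into a \emph{retention rate}
\[
g(q)=\frac{(1-\theta)D_0(q)}{\theta D_1(q)+(1-\theta)D_0(q)}\in[0,1].
\]
Each user $u$ has a mass vector $x_u\in[0,1]^S$, initially zero. Time step $t$ runs as follows.
\begin{enumerate}
\item \textbf{Refill.} For each $u$, add the same amount $\eta_{ut}\ge0$ to $x_u(i)$ for every unconsumed $i\in S$, so that $x_u$ sums to $1$. Call the result $x_{ut}$.
\item \textbf{Recommend.} Draw $\pi_{ut}\sim x_{ut}$ independently for all users, and collect the ratings.
\item \textbf{Update.} For $u=1,\dots,n$ in this order:
\begin{enumerate}
\item For each $i\in S$ not consumed by $u$ before time $t$, set
\[
q_{ut}(i)=\frac{W_1(u,i)}{W_0(u,i)+W_1(u,i)},\qquad g_{ut}(i)=g(q_{ut}(i)),\qquad x_u(i)\leftarrow g_{ut}(i)\,x_{ut}(i).
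\]
\item Let $y$ be $u$'s rating of $\pi_{ut}$, and let $q=q_{ut}(\pi_{ut})$. For $z\in\{0,1\}$, multiply the weight of every specialist that says $z$ on $(u,\pi_{ut})$ by $P_z(y)/P_q(y)$. Set $x_u(\pi_{ut})\leftarrow0$.
\end{enumerate}
\end{enumerate}
The specialists $(\{u\},\{i\},\emptyset)$ and $(\{u\},\emptyset,\{i\})$ keep their initial weights until $u$'s rating of $i$ is processed. Hence every forecast lies in $(0,1)$.

\medskip\noindent\textbf{Performance guarantee.}

\begin{theorem}\label{thm:main}
Let $U$ be a taste group of $N$ users, and put $H=\log(n/N)+4$. Then \alg{} satisfies the following.
\begin{itemize}
\item[(a)] Let $T<\mu m$ and $\nu=\frac{\mu m-T}{m-T}$. With $M=m$ and $\theta=\nu$,
\[
R_U(T)\le\frac{1-\nu}{I(\nu)}\Big(H+\frac{4m}N\Big)+\frac{1-\nu}{\nu}.
\]
\item[(b)] Let $T\le\mu m/2$. With $M=\min\{m,\lceil4T/\mu\rceil\}$ and $\theta=1/2$,
\[
R_U(T)\le1+\frac5{\mu\Delta^2}\Big(H+\frac{2T}N\log\frac{14}\mu\Big).
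\]
\item[(c)] Put $H'=H+2m/N$. With $M=m$ and $\theta=1/2$, for every $T\le\mu m$,
\[
R_U(T)\le\min\bigg\{\frac{mH'}{\Delta^2(\mu m-T+1)},\ \frac{2\sqrt{mH'}}\Delta\bigg\}.
\]
\end{itemize}
In the latent source model with \textbf{A1}, the same bounds hold for $R(T)$ with $N$ replaced by $n/k$, so that $H=\log k+4$.
\end{theorem}

Part (a) carries the optimal constant. The number $\nu$ is the density of likable items that remain after $T$ of them have been consumed. Part (b) does not involve $m$. It says that a fraction $1-\delta$ of the recommendations is likable once
\[
T\ge\frac{C\log 2k}{\delta\mu\Delta^2}\qquad\text{and}\qquad n\ge\frac{Ck\log(2/\mu)}{\delta\mu\Delta^2}.
\]
Part (c) needs no knowledge of $k$, $\mu$ or $T$, and it applies until the likable items run out. We compare with~\eqref{eq:bcs} in the settings of the three examples of~\cite{bcs}, taking $n\ge km$, large $k$ and $T=o(m)$.

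\begin{example}
Let $\Delta=\mu=\frac12$. Then $I(\frac12)=\log2$, and the regret is at most $(\frac12+o(1))\log_2k$ for any $k$ types, however close they are to one another.
\end{example}

\begin{example}
Let $\mu=\frac12$ and let $\Delta$ be arbitrary. Now $I(\frac12)\ge2\Delta^2$ is the capacity of the binary symmetric channel with crossover probability $\frac12-\Delta$. The regret is at most $(1+o(1))\log k/(4\Delta^2)$, whereas~\eqref{eq:bcs} is at least of order $\log(km)/\Delta^4$.
\end{example}

\begin{example}
Let all probabilities be $\frac12\pm\Delta$, with exactly $\mu m$ likable items per type. Two types differ on at most $2\mu m$ items, which forces $1-\gamma\le4\mu$. So~\eqref{eq:bcs} is at least of order $\log(km)/(\mu\Delta^2)^2$, while our bound is $O(\log k/(\mu\Delta^2))$.
\end{example}

If the types have very different numbers of likable items, $1-\gamma$ can be much larger than $\mu$. The next statement, proved in Appendix~\ref{app:incoherent} with a separate clustering algorithm, improves on~\eqref{eq:bcs} in that case too. Recall that~\cite{bcs} takes $n$ polynomial in $m$.

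\begin{proposition}\label{prop:A2}
In the latent source model with \textbf{A1}, \textbf{A2} and $n\ge km$, there is an algorithm that knows $\Delta$ and $\gamma$, but not $k$, and has $R(T)\le C\log(4nm)/(\Delta^2(1-\gamma))$ for all $T\le\mu m$.
\end{proposition}

\noindent\textbf{Running time.} For fixed $(A,B)$, the weight of $(V,A,B)$ is a function of $|V|$ times a product of one factor for each $v\in V$. Sums over $V$ therefore reduce to elementary symmetric polynomials, and a time step costs $3^M\mathrm{poly}(n,M)$ real operations.

This can be made polynomial for a fixed accuracy $\delta$ if $k$ is known. Restart the algorithm of part (b) every $T_0=\lceil C\log(2k)/(\delta\mu\Delta^2)\rceil$ steps, on disjoint pools cut from one random ordering of the items. For $T_0\le T\le\mu m/10$ there are at most $2T/T_0$ runs, which use at most $m$ items. If $n\ge Ck\log(2/\mu)/(\delta\mu\Delta^2)$, each run has regret at most $\delta T_0/2$. Hence $R(T)\le\delta T$, at a cost of $(2k)^{O(1/(\delta\mu^2\Delta^2))}\mathrm{poly}(n)$ operations per step.

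\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The predictor can err in two ways. It can remove mass from likable items, and it can leave mass on unlikable ones. For $A,B\subseteq S$ we measure these errors by
\[
F^-_u(A)=\sum_{t=1}^T\sum_{i\in A}x_{ut}(i)\big(1-g_{ut}(i)\big),\qquad
F^+_u(B)=\sum_{t=1}^T\sum_{i\in B}x_{ut}(i)\,g_{ut}(i),
\]
where items consumed before time $t$ contribute zero. The first half of the proof is a deterministic conservation law, which bounds the mass on unlikable items by these errors.

\begin{lemma}\label{lem:recycle}
Let $A\subseteq S$ with $|A|\ge T$, and let $B\subseteq S$. For every user $u$ and every run of the algorithm,
\[
\sum_{t=1}^T\sum_{i\in B}x_{ut}(i)\le\frac{|B|}{|A|-T+1}\big(1+F_u^-(A)\big)+F_u^+(B).
\]
\end{lemma}

The second half shows that each error increases, in expectation, the log-weight of a specialist that is correct about $U$. That weight can never exceed $1$.

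\begin{lemma}\label{lem:spec}
Let $U$ be a taste group of $N$ users with likable set $L$. Fix the pool $S$, and let $A\subseteq S\cap L$ and $B\subseteq S\setminus L$. Put $\ell(a)=a\log(2eM/a)$ and $\ell(0)=0$. Then
\[
\frac1N\sum_{u\in U}\E\bigg[\frac{F_u^-(A)}\theta+\frac{F_u^+(B)}{1-\theta}\bigg]\le\frac1{I(\theta)}\Big(H+\frac{\ell(|A|)+\ell(|B|)}N\Big).
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:recycle} and~\ref{app:spec}. Note that $\ell$ is increasing on $[0,M]$, with $\ell(M)\le2M$. Together the lemmas give a bound for a fixed pool.

\begin{lemma}\label{lem:pool}
Condition on a pool that contains at least $a\ge T$ items likable by the taste group $U$, where $a$ is an integer.
\begin{itemize}
\item[(i)] If $a>T$ and $\theta\le\frac{a-T}{M-T}$, then $\displaystyle R_U(T)\le\frac{1-\theta}{I(\theta)}\Big(H+\frac{4M}N\Big)+\frac{1-\theta}\theta$.
\item[(ii)] If $\theta=\frac12$, then $\displaystyle R_U(T)\le\frac{M}{a-T+1}\cdot\frac{H+\ell(a)/N}{\Delta^2}$.
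\end{itemize}
\end{lemma}

\begin{proof}
Take $B=S\setminus L$. The left side of Lemma~\ref{lem:recycle} then has expectation $\sum_t\P(\pi_{ut}\notin L)$.

For (i), take $A=S\cap L$. Then $\frac{|B|}{|A|-T+1}\le\frac{M-a}{a-T}\le\frac{1-\theta}\theta$, so the right side of Lemma~\ref{lem:recycle} is at most
\[
\frac{1-\theta}\theta+(1-\theta)\bigg[\frac{F_u^-(A)}\theta+\frac{F_u^+(B)}{1-\theta}\bigg].
\]
Averaging over $U$ and applying Lemma~\ref{lem:spec} gives (i).

For (ii), take $A\subseteq S\cap L$ of size $a$, and put $G=(H+\ell(a)/N)/(4\Delta^2)\ge1$. Apply Lemma~\ref{lem:spec} separately to $(A,\emptyset)$ and to $(\emptyset,B)$, using $I(\frac12)\ge2\Delta^2$. The average of $\E F_u^-(A)$ is at most $G$. Since $\ell(|B|)\le\ell(M)\le\frac Ma\ell(a)$, the average of $\E F_u^+(B)$ is at most $\frac MaG$. Lemma~\ref{lem:recycle} now gives $R_U(T)\le3GM/(a-T+1)$.
\end{proof}

We can now prove the theorem. Part (a) is Lemma~\ref{lem:pool}(i) with $M=m$ and $a=\mu m$.

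For part (b), take $a=2T$. If $M=m$, the pool has at least $a$ likable items. Otherwise it has at least $4T$ in expectation, so it has fewer than $2T$ with probability at most $e^{-T/2}$. That event adds at most $Te^{-T/2}\le1$ to the regret. Since $M\le5T/\mu$, we have $M/(a-T+1)\le5/\mu$ and $\ell(a)\le2T\log(14/\mu)$. Lemma~\ref{lem:pool}(ii) gives the claim.

For part (c), the first bound is Lemma~\ref{lem:pool}(ii) with $a=\mu m$. For the second, put $s=\sqrt{mH'}/\Delta$ and $T'=\mu m+1-\lceil s\rceil$. By the first bound, the steps up to $\min\{T,T'\}$, if there are any, contribute at most $s$. There are at most $\mu m-T'\le s$ later steps.

Finally, in the latent source model, condition on the users' types. Each nonempty type $j$ is a taste group, of size $N_j$ say. We have $\sum_j\frac{N_j}n\log\frac n{N_j}\le\log k$ and $\sum_j\frac{N_j}n\cdot\frac1{N_j}\le\frac kn$. Each of the three bounds is concave and nondecreasing in the pair $(\log\frac nN,\frac1N)$, so Jensen's inequality completes the proof. \qed

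\section{Optimality Results}\label{sec:opt}

We first show that the constant in Theorem~\ref{thm:main}(a) is exact.

\begin{theorem}\label{thm:sharp}
Fix $\Delta\in(0,\frac12]$, $\mu\in(0,1)$ and $\tau\in[0,\mu)$, and put $\nu=\frac{\mu-\tau}{1-\tau}$. Let $k\to\infty$, with
\[
T/m\to\tau,\qquad kT=o(n\log k),\qquad \log k=o(m),\qquad \log m=k^{o(1)}.
\]
Then
\[
R^*(T)=(1+o(1))\,(1-\nu)\min\Big\{T,\ \frac{\log k}{I(\nu)}\Big\}.
\]
\end{theorem}

The condition on $n$ holds whenever $n\ge kT$. For $\tau=0$ the theorem identifies $\log k/I(\mu)$ as the exact learning time. Before this time, no algorithm does asymptotically better in the worst case than random recommendation. Longer horizons add only a lower-order amount of regret.

The next result is uniform in all parameters, including $\Delta$ and $\mu$.

\begin{theorem}\label{thm:lower}
Let $\Delta\le\frac14$, $\mu\le\frac12$, $k\ge2$ and $1\le T\le\mu m$. Put
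\[
t^*=\min\bigg\{T,\ \frac{m\log k}{\Delta^2(\mu m-T+1)},\ \frac{\sqrt{m\log k}}\Delta\bigg\}.
\]
\begin{itemize}
\item[(a)] $R^*(T)\ge T/(15+192\,\mu\Delta^2n/k)$.
\item[(b)] If $k\ge C(t^*\log 4m)^2$, then $R^*(T)\ge c\,t^*$.
\end{itemize}
\end{theorem}

Suppose the condition in (b) holds. If $T\le\mu m/2$, then $t^*$ is within a factor $2$ of $\min\{T,\log k/(\mu\Delta^2)\}$. So for every $n$, Theorems~\ref{thm:main}(b) and~\ref{thm:lower} give
\[
c\min\Big\{T,\frac{\log k+kT/n}{\mu\Delta^2}\Big\}\le R^*(T)\le C\min\Big\{T,\frac{\log k+(kT/n)\log(1/\mu)}{\mu\Delta^2}\Big\}.
\]
If $n\ge km$, as in~\cite{bcs}, Theorem~\ref{thm:main}(c) gives $R^*(T)=\Theta(t^*)$ on the whole range $T\le\mu m$.

Theorem~\ref{thm:lower}(a) is the cost of learning about items, and it is proved in Appendix~\ref{app:items}. The other lower bounds are the cost of identifying a user's type. They rest on the following lemma, proved in Appendix~\ref{app:types}.

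\begin{lemma}\label{lem:types}
Let $1\le t\le T\le\mu m$ be integers, let $\rho\in(0,1)$ and $K>0$, and put $m'=m-T+t$ and $a'=\mu m-T+t$. Let $J_t$ be a sum of $t$ independent copies of $\log(P_z(y)/P_\rho(y))$, where $z\sim\mathrm{Bernoulli}(\rho)$ and $y\sim P_z$. Then
\[
\frac{R^*(T)}t\ge1-\rho-\P\big(\mathrm{Bin}(m',\rho)<a'\big)-\P(J_t>\log K)-\sqrt{\frac{2Kt\log4m}k}.
\]
\end{lemma}

Note that $\E J_t=tI(\rho)$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Lower bound.} Fix a small $\varepsilon>0$. Take $\rho=\nu+\varepsilon$, $t=\min\{T,\lfloor(1-\varepsilon)\log k/I(\rho)\rfloor\}$ and $K=k^{1-\varepsilon/2}$. As $t=o(m)$, we have $m'\to\infty$ and $a'/m'\to\nu$, so the binomial term in Lemma~\ref{lem:types} tends to zero. The variable $J_t$ has mean at most $(1-\varepsilon)\log k$ and variance $O(\log k)$, so the next term tends to zero by Chebyshev's inequality. The last term tends to zero because $t\log4m=k^{o(1)}$. Thus $R^*(T)\ge(1-\rho-o(1))t$. Let $\varepsilon\to0$, using the continuity of $I$.

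\emph{Upper bound.} If $\tau>0$, then $T/\log k\to\infty$ and $km/n=o(\log k)$, so Theorem~\ref{thm:main}(a) suffices. Let $\tau=0$, so that $\nu=\mu$. Recommending in random order has regret at most $(1-\mu)T$, so we may assume $T\ge\log k/I(\mu)$. Fix $\varepsilon\in(0,\mu/4)$, and take
\[
M=\lceil T/\varepsilon\rceil,\qquad a=\lceil(\mu-\varepsilon)M\rceil,\qquad\theta=\mu-2\varepsilon.
\]
Eventually $M\le m$, and $\theta\le\frac{a-T}M\le\frac{a-T}{M-T}$. A given type has fewer than $a$ likable pool items with probability at most $e^{-\varepsilon^2M/2}$, which adds $O(1)$ to its regret. Apply Lemma~\ref{lem:pool}(i) and average over types as in Section~\ref{sec:proof}. Since $kM/n=o(\log k)$, we get $R(T)\le(1+o(1))(1-\theta)\log k/I(\theta)$. Let $\varepsilon\to0$.
\end{proof}

When $T=O(\log k)$, this proof uses a pool of size $O(\log k)$ for each fixed $\varepsilon$. So around the threshold, the optimal constant can be approached arbitrarily closely in polynomial time.

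\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
If the likable sets are uniformly random sets of size $\mu m$, the first recommendation is unlikable with probability $1-\mu$. Hence $R^*(T)\ge\frac12$, and we may assume that $t=\lfloor10^{-4}t^*\rfloor$ is at least $40$. For large $C$ we also have $\log k\ge64$.

In Lemma~\ref{lem:types}, take $\rho=\frac{3a'}{2m'}$ and $K=\sqrt k$. Since $a'/m'\le\mu$, we have $\rho\le\frac34$. The binomial term is at most $e^{-a'/12}\le\frac1{16}$, because $a'\ge t$. By~\eqref{eq:Ibounds} and $m'\ge m/2$,
\[
\E J_t=tI(\rho)\le\frac{48\Delta^2\,t\,(\mu m-T+t)}m\le\frac{\log k}{64}.
\]
Also $\E\max\{-J_t,0\}\le\E e^{-J_t}\le1$. Markov's inequality for $\max\{J_t,0\}$ therefore gives $\P(J_t>\log K)\le(\E J_t+1)/\log K\le\frac1{16}$. The last term is at most $\frac1{16}$ for large $C$. Hence $R^*(T)\ge t/16$.
\end{proof}

\section{Discussion and Related Work}\label{sec:disc}

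Our results show that separation between types is not needed for a logarithmic learning time. Identifying a user's type takes $\log k$ nats of information. In the worst case, each recommendation made in the meantime yields $I(\nu)$ nats and is unlikable with probability $1-\nu$.

The closest work is~\cite{bcs} and its successors. Heckel and Ramchandran~\cite{hr} reduce the number of users per type to order $\log m/(\mu\Delta^2)$ at fixed confidence, and also treat one-class feedback. Like us, they define a type by its likable set, but they require separated inner products. Huleihel, Pal and Shayevitz~\cite{hps} allow types to change over time. In the static case their learning time is of order $\log(n/\delta)/\Delta^4$ at constant separation. Bresler and Karzand~\cite{bk} prove regret $O(\log n+kT/n)$, with lower bounds and an extension to noisy ratings, when the types' preferences are independent fair coin flips. They raise the question of going beyond that assumption. Karzand and Bresler~\cite{kb} resolve the same random model with item types, up to logarithmic factors. Pasteris et al.~\cite{orca} allow arbitrary noiseless types and an adversarial order of users, with total regret $O(k(n+m))$. Awerbuch et al.~\cite{aalpt} give guarantees for any large group of like-minded users in a noiseless probing model. Pal et al.~\cite{pal} study cumulative reward, a different objective, with constantly many types and logarithmically many repetitions. A channel-coding view of offline collaborative filtering appears in~\cite{add}. To our knowledge, neither the exact constant nor the optimal joint dependence on $k$, $\Delta$ and $\mu$ was known for arbitrary types.

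Several of our tools are borrowed. The weight update is the Bayesian specialists rule of Freund et al.~\cite{fssw}. Christiano~\cite{christiano} used specialists indexed by subsets of users to obtain robust collaborative guarantees in prediction with expert advice. For $\Delta=\theta=\frac12$, the function $g$ is the prediction rule of Cesa-Bianchi et al.~\cite{cfhhsw} for the case of a perfect expert. Charging regret to information follows Russo and Van Roy~\cite{rvr}, and the refill step resembles weight sharing~\cite{hw}. The main new step is Lemma~\ref{lem:recycle}, which carries a sequential prediction bound over to simultaneous, non-repeating recommendations without losing a constant factor. Lemma~\ref{lem:types} adapts the random-coding argument for channel resolvability~\cite{hv} to adaptively chosen items. The Hellinger change of measure in Appendix~\ref{app:items} is of the kind used in~\cite{fkqr}. Proposition~\ref{prop:A2} follows the analysis of exact $k$-means by Even, Giraud and Verzelen~\cite{egv}.

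Three questions remain. First, we have not achieved the $\Delta^{-2}$ rate in time polynomial in all parameters, whereas the algorithm of~\cite{bcs} is fully polynomial. The low-degree lower bounds for clustering in~\cite{egv} suggest that there may be an obstruction. Second, we do not know whether the factor $\log(1/\mu)$ in the item term is necessary. Third, our lower bounds for the $\log k$ term require many types, and the minimax regret may be smaller when $k$ is small compared with $1/\mu$ or $\log m$.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:recycle}}\label{app:recycle}

Let $\bar\eta=\sum_{t\le T}\eta_{ut}$. An item $i$ that $u$ has not consumed before time $T$ has received every refill, so
\[
\bar\eta=x_{uT}(i)+\sum_{t<T}x_{ut}(i)\big(1-g_{ut}(i)\big).
\]
At least $|A|-T+1$ items of $A$ are of this kind. Summing over them, and using $\sum_ix_{uT}(i)=1$, gives
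\[
(|A|-T+1)\,\bar\eta\le1+F_u^-(A).
\]
On the other hand, every item satisfies $x_{ut}(i)\le\eta_{ut}+x_{u,t-1}(i)\,g_{u,t-1}(i)$, with the last term absent for $t=1$. Summing over $i\in B$ and $t\le T$ bounds the left side of the lemma by $|B|\bar\eta+F_u^+(B)$. The two inequalities give the claim. \qed

\subsection{Proof of Lemma~\ref{lem:spec}}\label{app:spec}

An update preserves the total weight, because $q=W_1/(W_0+W_1)$ implies
\[
W_1\frac{P_1(y)}{P_q(y)}+W_0\frac{P_0(y)}{P_q(y)}=W_0+W_1.
\]
So the weight $w$ of the specialist $(U,A,B)$ is always at most $1$. Using $\binom rs\le(er/s)^s$, the total increase of $\log w$ is at most
\begin{equation}\label{eq:budget}
\log\frac1{w_0(U,A,B)}\le3\log2+N\log\frac{2en}N+\ell(|A|)+\ell(|B|)\le NH+\ell(|A|)+\ell(|B|).
\end{equation}

Users outside $U$ do not change $w$. Consider the update for $u\in U$ at time $t$. Condition on all earlier time steps, and on the items and ratings of users $1,\dots,u-1$ at time $t$. This determines $x_{ut}$ and $q_{ut}$. The draws in step 2 are independent, so $\pi_{ut}$ still has law $x_{ut}$. Given $\pi_{ut}=i$, the rating is $+1$ with probability $p_{ui}$.

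If $i\in A$, then $p_{ui}\ge P_1(+1)$, and $\log(P_1(y)/P_q(y))$ is larger at $y=+1$ than at $y=-1$. The expected increase of $\log w$ is therefore at least $D_1(q_{ut}(i))$. Symmetrically, it is at least $D_0(q_{ut}(i))$ if $i\in B$. (When $\Delta=\frac12$, the rating that would make $w$ vanish has probability zero.) By~\eqref{eq:golden}, the denominator of $g$ is at least $I(\theta)$, so
\[
D_1(q)\ge I(\theta)\,\frac{1-g(q)}\theta,\qquad D_0(q)\ge I(\theta)\,\frac{g(q)}{1-\theta}.
\]
The conditional expected increase of $\log w$ in this update is thus at least
\[
I(\theta)\bigg[\frac1\theta\sum_{i\in A}x_{ut}(i)\big(1-g_{ut}(i)\big)+\frac1{1-\theta}\sum_{i\in B}x_{ut}(i)\,g_{ut}(i)\bigg].
\]
Sum over $u\in U$ and $t\le T$, take expectations, and compare with~\eqref{eq:budget}. \qed

\subsection{Proof of Lemma~\ref{lem:types}}\label{app:types}

We construct types that are hard even for an algorithm that knows them. Set aside $T-t$ \emph{common} items, which every type rates according to $P_1$. Call the other $m'$ items \emph{test} items. Draw independent Bernoulli$(\rho)$ bits $z_{ji}$ for each type $j$ and test item $i$. Type $j$ is \emph{valid} if at least $a'$ of its bits equal $1$. A valid type rates test item $i$ according to $P_{z_{ji}}$, and an invalid type rates every item according to $P_1$. Every type then satisfies \textbf{A1} and has at least $\mu m$ likable items.

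A \emph{transcript} is a sequence $\mathbf i$ of $t$ distinct test items together with ratings $\mathbf y\in\{\pm1\}^t$. There are at most $(2m)^t$ transcripts. For each one, define
\[
\Lambda_j=\prod_{s=1}^t\frac{P_{z_{ji_s}}(y_s)}{P_\rho(y_s)},\qquad
Z_j=\Lambda_j\,\ind\{\Lambda_j\le K,\ j\text{ valid}\}\cdot\frac1t\sum_{s=1}^t(1-z_{ji_s}).
\]
For a fixed transcript, the $Z_j$ are independent, identically distributed and nonnegative, with $\E Z_j^2\le K\,\E\Lambda_j=K$. By symmetry, their mean $\zeta(\mathbf y)$ does not depend on $\mathbf i$.

Independent nonnegative variables satisfy $\P(\sum_j(Z_j-\E Z_j)\le-s)\le\exp(-s^2/(2\sum_j\E Z_j^2))$~\cite{maurer}. Put $\beta=\sqrt{2Kt\log(4m)/k}$ and take $s=k\beta$. By a union bound, with probability at least $1-2^{-t}>0$,
\begin{equation}\label{eq:cover}
\frac1k\sum_{j=1}^kZ_j\ge\zeta(\mathbf y)-\beta\qquad\text{for every transcript.}
\end{equation}
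Fix bits for which~\eqref{eq:cover} holds.

Now fix an algorithm and a user $u$. Condition on the algorithm's coins, on the types and complete rating vectors of the other users, and on $u$'s ratings of the common items. These are jointly independent of $u$'s type and of $u$'s ratings of test items. By time $T$, user $u$ has received at least $t$ test items. Each of the first $t$ is determined by $u$'s ratings of the preceding ones, so together they form a sequence $\mathbf i(\mathbf y)$. If $u$ has valid type $j$, the ratings equal $\mathbf y$ with probability $P_\rho^{\otimes t}(\mathbf y)\Lambda_j$, where $\Lambda_j$ is evaluated at $(\mathbf i(\mathbf y),\mathbf y)$. The expected fraction of unlikable items among these $t$ is therefore at least
\[
\sum_{\mathbf y}P_\rho^{\otimes t}(\mathbf y)\,\frac1k\sum_jZ_j\ge\sum_{\mathbf y}P_\rho^{\otimes t}(\mathbf y)\,\zeta(\mathbf y)-\beta.
\]
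To evaluate the last sum, draw one fresh row of bits $z$, fix $t$ distinct test items, and draw $y_s\sim P_{z_{i_s}}$ independently. The sum is the expectation of $\ind\{\Lambda\le K,\text{ valid}\}\cdot\frac1t\sum_s(1-z_{i_s})$ in this experiment, in which $\log\Lambda$ has the law of $J_t$. It is thus at least $1-\rho-\P(\mathrm{Bin}(m',\rho)<a')-\P(J_t>\log K)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(a)}\label{app:items}

Put $a=\mu m$. Let $\varphi$ be the law of a set that contains each item independently with probability $\mu$, conditioned on having size at least $a$. Draw the $k$ likable sets independently from $\varphi$, and let all rating probabilities be $\frac12\pm\Delta$. Under $\varphi$, the probabilities of sizes $a+1$ and $a$ have ratio $\frac{m-a}{a+1}\cdot\frac\mu{1-\mu}=\frac a{a+1}\ge\frac12$. So the size exceeds $a$ with probability at least $\frac13$.

Condition on the users' types, and consider a type with $N\ge1$ users. Condition also on the algorithm's coins and on the rating vectors of all users of other types. Let $\P_L$ be the law of the history when this type has likable set $L$. Let $n_i\le N$ count its users who receive item $i$ by time $T$. The type's expected total number of mistakes is
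\[
b=\sum_L\varphi(L)\sum_{i\notin L}\E_Ln_i .
\]

For $i\in L$, the chain rule gives $\KL(\P_{L\setminus\{i\}}\|\P_L)=\kappa\,\E_{L\setminus\{i\}}n_i$. Any two probability mass functions $f,f'$ satisfy $f\le2f'+2(\sqrt f-\sqrt{f'})^2$ pointwise, and $\sum(\sqrt f-\sqrt{f'})^2\le\KL(f'\|f)$. Since $0\le n_i\le N$, it follows that
\[
\E_Ln_i\le2(1+N\kappa)\,\E_{L\setminus\{i\}}n_i .
\]
If $|L|>a$, then $\varphi(L)=\frac\mu{1-\mu}\varphi(L\setminus\{i\})\le2\mu\,\varphi(L\setminus\{i\})$. Summing over such $L$ and over $i\in L$,
\[
\sum_{|L|>a}\varphi(L)\sum_{i\in L}\E_Ln_i\le4\mu(1+N\kappa)\,b .
\]
The type receives $NT$ recommendations in total. Counting them on the event $|L|>a$ gives $NT/3\le b+4\mu(1+N\kappa)b$, and hence $b/N\ge T/(9+12\mu\kappa N)$.

This bound is convex in $N$, and the expected size of a given user's type is at most $1+n/k$. Jensen's inequality and $\kappa\le16\Delta^2\le1$ complete the proof. \qed

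\subsection{Proof of Proposition~\ref{prop:A2}}\label{app:incoherent}

Let $\lambda=\log4nm$ and $d=\lceil C_0\lambda/(\Delta^2(1-\gamma))\rceil$, where $C_0$ is a large absolute constant. Define $\Gamma>0$ by $\Gamma^2=4\Delta^2(1-\gamma)d\ge4C_0\lambda$. We may assume $m\ge2d$, since the regret never exceeds $m$.

\medskip\noindent\textbf{The algorithm.} First give all users the same $d$ random items, and let $Y$ be the $n\times d$ matrix of ratings. For a partition of the users, let $Q$ be the orthogonal projection that averages rows within each cell. Call the partition \emph{admissible} if every cell has at least $d$ users and the cell means of $Y$ are pairwise at least $\Gamma/2$ apart. Choose an admissible partition that maximizes $\|QY\|_F^2$. Next, in each cell, collect $s=\lceil2\lambda/\Delta^2\rceil$ ratings of every remaining item by the schedule given below, and take a majority vote. From then on, recommend items voted likable. If a step cannot be carried out, recommend arbitrarily.

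\medskip\noindent\textbf{Three good events.} Let $b_j\in[-1,1]^d$ be the mean rating vector of type $j$ on the $d$ items, and let $U_j$ be its set of users. By \textbf{A1} and \textbf{A2}, the squared difference of two types' mean ratings averages at least $8\Delta^2(1-\gamma)$ over all items, and it is at most $4$ on each. By the Chernoff bound, except with probability $k^2e^{-C_0\lambda/4}+ke^{-m/8}$,
\[
\|b_j-b_{j'}\|\ge\Gamma\ \text{ for all }j\ne j',\qquad |U_j|\ge m/2\ge d\ \text{ for all }j.
\]
Condition on items and types for which both hold. Write $Y=\bar Y+E$, where $\bar Y$ has the rows $b_j$. The entries of $E$ are independent, centered and $1$-sub-Gaussian.

Let $\bar E_W$ be the mean of the rows of $E$ in a set $W$. A $1$-sub-Gaussian variable $\xi$ has $\E e^{\xi^2/4}\le\sqrt2$, so $\P(|W|\,\|\bar E_W\|^2>2d+4x)\le e^{-x}$. Take $x=3|W|\lambda$ and a union bound over $W$. Except with probability $2e^{-2\lambda}$,
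\begin{equation}\label{eq:means}
\|\bar E_W\|^2\le14\lambda\le\Gamma^2/100\qquad\text{whenever }|W|\ge d.
\end{equation}

\medskip\noindent\textbf{Recovering the types.} Call a cell a \emph{$j$-cell} if its mean row of $\bar Y$ is within $\Gamma/8$ of $b_j$. A cell is a $j$-cell for at most one $j$. Let $\mathcal F$ be the family of partitions with all cells of size at least $d$ and at most one $j$-cell for each $j$. This family does not depend on $E$. Under~\eqref{eq:means}, the true partition is admissible. Moreover, every admissible partition lies in $\mathcal F$, because two $j$-cells would have $Y$-means within $\Gamma/4+\Gamma/5<\Gamma/2$.

Fix a partition in $\mathcal F$. Call a user of type $j$ \emph{stray} if the user is not in a $j$-cell, and let $r$ be the number of strays. Only the true partition has $r=0$. A partition is determined by its strays and their cells, so at most $(2n^2)^r\le e^{2r\lambda}$ partitions have $r$ strays. By the definition of a stray, $\|\bar Y-Q\bar Y\|_F^2\ge r\Gamma^2/64$.

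Let $Q_*$ be the projection of the true partition, and put
\[
y_j=\sum_{\text{cells }G}\frac{|U_j\cap G|^2}{|U_j|\,|G|},\qquad\text{so that}\qquad\tr(Q_*Q)=\sum_jy_j .
\]
With $G_j$ the $j$-cell (empty if there is none), we have $y_j\ge1-|U_j\setminus G_j|/d-|G_j\setminus U_j|/d$. Hence $\tr(Q_*Q)\ge k-2r/d$. Every cell other than the $G_j$ consists of strays, so $\tr Q\le k+r/d$. Therefore
\[
\|Q-Q_*\|_F^2=\tr Q+k-2\tr(Q_*Q)\le5r/d .
\]
Since $Q_*\bar Y=\bar Y$,
\begin{equation}\label{eq:gap}
\|QY\|_F^2-\|Q_*Y\|_F^2=-\|\bar Y-Q\bar Y\|_F^2-2\langle\bar Y-Q\bar Y,E\rangle+\langle E,(Q-Q_*)E\rangle .
\end{equation}
By the sub-Gaussian tail bound, the middle term is at most $\frac12\|\bar Y-Q\bar Y\|_F^2+4x$, except with probability $e^{-x}$.

For the last term, let $\sigma_j^2\le d$ be the total variance of a row of type $j$. Because $y_j\le\min\{1,\sum_{u\in U_j}Q_{uu}\}$, its mean is
\[
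\sum_j\sigma_j^2\Big(\sum_{u\in U_j}Q_{uu}-1\Big)\le d\,\big(\tr Q-\tr(Q_*Q)\big)\le3r .
\]
The Hanson--Wright inequality~\cite{rv} states that, for a vector $\xi$ with independent centered coordinates bounded by $2$ and a fixed matrix $X$, we have $|\xi^\top X\xi-\E\,\xi^\top X\xi|\le C(\|X\|_F\sqrt x+\|X\|_{\rm op}\,x)$ except with probability $2e^{-x}$. Here $X=(Q-Q_*)\otimes\mathrm{Id}_d$, with $\|X\|_F^2\le5r$ and $\|X\|_{\rm op}\le1$.

Take $x=4r\lambda$. Then~\eqref{eq:gap} is at most $-r\Gamma^2/128+Cr\lambda$, which is negative for $r\ge1$ and large $C_0$. By a union bound, this holds for all incorrect partitions in $\mathcal F$, except with probability $\sum_{r\ge1}3e^{-2r\lambda}$. On these events the algorithm selects the true partition.

\medskip\noindent\textbf{Learning the items.} Number the remaining items modulo $m-d$. In each cell choose $\lceil(m-d)/2\rceil$ users, and give the $v$th of them item $2v+t$ at the $t$th step of this stage. Other users receive arbitrary items. Any two consecutive steps cover every remaining item. So $2s\le d\le m-d$ steps yield $s$ ratings per item, with no user receiving an item twice. By Hoeffding's inequality, all votes are correct except with probability $km\,e^{-2\Delta^2s}\le e^{-3\lambda}$. In that case every later recommendation up to time $\mu m$ is likable.

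For large $C_0$ the failure probabilities sum to at most $1/m$. Hence $R(T)\le d+2s+1\le2d+1$. \qed

\end{document}
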